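\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\cali}{\mathcal{I}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}

\title{A Bias Current Can Replace Excitation in State Observers\\ for Sensorless Magnetic Levitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reconstruction of the flux, position and speed of a magnetically levitated object from the coil voltages and currents. The known globally convergent observers need exciting signals, which an object at rest does not supply. We construct an explicit observer that needs only a positive clearance, bounded currents, and some current on average in every axis. Constant currents qualify, and on the vertical axis of the standard models the last condition is automatic. For a sufficiently small gain the errors decay exponentially from any initial estimate, robustly with respect to small disturbances, and the bias condition is necessary for this property. With a vanishing gain, flux and speed are recovered even without bias. The results hold for any number of coils and degrees of freedom, with magnetic coupling and saturation, provided the parameters are known and the gap reluctances are affine in the position. For the standard two-degrees-of-freedom system, with exact measurements and unrestricted voltages, a short start-up phase followed by certainty equivalent control gives exponential tracking without touchdown from any prescribed compact set of states inside the gap.
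\end{abstract}

\section{Introduction}
\label{sec1}

A magnetic levitation (MagLev) system must be stabilized by feedback, and its position sensors account for much of its cost and wiring. Sensorless, or self-sensing, operation removes them and uses the electromagnets themselves as the measuring device \cite{SCHMAS}.

One family of sensorless methods measures the inductance through the response to a switching ripple or an injected signal \cite{GLU,YIinj}. A second family uses a state observer. It began with the linearized model, which is observable from the currents around a biased equilibrium \cite{VISBLE}, and for which the guarantees are local. Bobtsov, Pyrkin, Ortega and Vedyakov \cite{BOB}, see also \cite{BOBball}, gave globally convergent observers for the nonlinear models with one and two degrees of freedom ($1$-dof and $2$-dof). Their flux estimate converges if certain determinants $\Delta_i$ of filtered measurements are not square integrable. They point out that this condition is hard to check and unlikely to hold in regulation. They also note that the design integrates the voltage in open loop and neglects coupling, saturation and leakage, and they leave closed-loop convergence as a conjecture.

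Later work has treated constant measurement offsets \cite{PYR} and has changed the form of the excitation condition. Ortega et al.\ \cite{ORTimm} immerse the $1$-dof model into a state-affine system and require interval excitation of an overparameterized regressor. Zarina et al.\ \cite{ZAR} obtain algebraic and asymptotic observers for an axis with two coils, under the conditions $\Delta(t)\ne0$ and $\Delta\notin\mathcal L_2$ on another determinant. The most recent design known to us, by Yi et al.\ \cite{YIalg}, is exact in finite time if a lifted linear system is observable on some interval. None of these conditions can hold for an object that hovers at rest. The model then has a second equilibrium, outside the air gap, with the same voltages and currents (Proposition \ref{pro1}).

This paper uses the fact that the object is inside the gap. There, at given currents, the magnetic force has negative stiffness, so two motions with the same measurements and different fluxes repel each other and cannot both remain in the gap. We turn this property into an observer of dimension $4(N+n)$ for $N$ coils and $n$ degrees of freedom. For the model of Section \ref{sec2}, and for motions with positive clearance and bounded currents, we prove the following.
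\begin{itemize}
\item Flux and speed can be estimated with no further condition on the signals and no tuning (Theorem \ref{main}(a)). In particular, the hypothesis $\Delta_i\notin\mathcal L_2$ of \cite{BOB} is removed.
\item Under a bias condition, which constant currents can satisfy, a small constant gain gives robust exponential convergence of the whole state from any initial estimate (Theorem \ref{main}(b)). No estimator has this property when the bias condition fails (Proposition \ref{pronec}).
\end{itemize}
For the $2$-dof model of \cite{BOB} with exact measurements we add two results. If robustness is not required, the state of an object inside the gap is recovered in finite time whenever the currents of each axis are not identically zero (Proposition \ref{proexa}). If the voltages are unrestricted, sensorless tracking without touchdown is achieved semiglobally in the gap (Proposition \ref{prosem}).

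Several tools are borrowed. We parameterize the flux by a filtered voltage as in \cite{ORTpebo,BOB}, take the force as an additional coordinate as in \cite{ORTimm}, and use filtered transformations in the manner of \cite{MARTOM}. Monotonicity was used for observer design in \cite{ARCKOK}, and convexity for the flux observation of motors in \cite{MALPRA}. The new step is a flux correction that, up to a small term, is strongly monotone in the flux error at every instant, whatever the voltages.

Section \ref{sec2} gives the model, and Section \ref{sec3} builds the observer and proves the main result. Section \ref{sec4} examines the necessity of the bias condition. The loop is closed in Section \ref{sec5}, and Section \ref{sec6} lists open problems.

\section{MagLev Models and the Observation Problem}
\label{sec2}

The $2$-dof benchmark of \cite{BOB} is
\begin{equation}
\label{bench}
\begin{aligned}
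\dot\lambda_j&=u_j-RI_j,\quad j=1,\dots,4,\\
m\ddot Y&=\tfrac1{2k}(\lambda_1^2-\lambda_2^2)-mg, & kI_1&=(c-Y)\lambda_1, & kI_2&=(c+Y)\lambda_2,\\
m\ddot X&=\tfrac1{2k}(\lambda_3^2-\lambda_4^2), & kI_3&=(c-X)\lambda_3, & kI_4&=(c+X)\lambda_4.
\end{aligned}
\end{equation}
Here $\lambda_j,I_j,u_j$ are the fluxes, currents and voltages, $Y,X$ are the vertical and horizontal positions, and $R,m,k,c,g>0$. The model describes the device for $|Y|,|X|<c$. The $1$-dof benchmark retains only $Y$ and the first coil.

We work with the more general system
\begin{equation}
\label{sys}
\dot\lambda=w:=u-RI,\qquad \dot q=v,\qquad \dot v=F(\lambda)+f,\qquad
I=\cali(\lambda,q):=h(\lambda)-G(\lambda)q,
\end{equation}
where $\lambda\in\rea^N$, the position $q\in\rea^n$ is scaled to unit inertia, $f$ is constant, and
\[
G(\lambda):=[B_1\lambda\ \cdots\ B_n\lambda],\qquad F(\lambda):=\tfrac12G(\lambda)^\top\lambda,
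\]
with symmetric matrices $B_i$. The model is known, $u$ and $I$ are measured, and $u$ is locally integrable. The map $G$ is linear, and
\begin{equation}
\label{alg}
G(a)^\top b=G(b)^\top a,\qquad F(a)-F(b)=\tfrac12G(a+b)^\top(a-b).
\end{equation}
We make two assumptions on the device.
\begin{itemize}
\item[(A1)] The map $h$ is globally Lipschitz.
\item[(A2)] There are a known compact convex set $Q\subset\rea^n$ with nonempty interior, called the gap, and a number $\mu_0>0$ such that, for all $q\in Q$ and $a,b\in\rea^N$,
\[
(a-b)^\top[\cali(a,q)-\cali(b,q)]\ge\mu_0\dist(q,\partial Q)\,|a-b|^2.
\]
\end{itemize}
The system \eqref{bench} satisfies them with $q=\sqrt m\col(Y,X)$, $Q=\sqrt m\,[-c,c]^2$, $h(\lambda)=c\lambda/k$ and
\[
B_1=\tfrac1{k\sqrt m}\diag(1,-1,0,0),\qquad B_2=\tfrac1{k\sqrt m}\diag(0,0,1,-1).
\]
The $1$-dof benchmark is covered in the same way.

A solution on $[0,\infty)$ is called a \emph{levitating motion} if, for some $\mu,\Lambda>0$,
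\begin{equation}
\label{lev}
q(t)\in Q,\qquad \mu_0\dist(q(t),\partial Q)\ge\mu,\qquad|\lambda(t)|\le\Lambda\qquad\text{for all }t\ge0.
\end{equation}
Given the first two conditions, (A1) and (A2) make the third equivalent to boundedness of the currents. The motion satisfies the \emph{bias condition} if, for some $T,\alpha>0$,
\begin{equation}
\label{bias}
\frac1T\int_t^{t+T}G(\lambda(s))^\top G(\lambda(s))\,ds\ge\alpha\,\Id\qquad\text{for all }t\ge0.
\end{equation}
Although \eqref{bias} is an integral inequality of a familiar form, it does not require any signal to vary. Our problem is to estimate $\bs:=\col(\lambda,q,v)$ along levitating motions.

\begin{prop}
\label{pro1}
Consider the two benchmarks.
\begin{itemize}
\item[(i)] Every levitating motion of the $1$-dof system satisfies \eqref{bias}. A levitating motion of the $2$-dof system satisfies \eqref{bias} if and only if $\inf_t\int_t^{t+T}(I_3^2+I_4^2)\,ds>0$ for some $T$.
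\item[(ii)] For every equilibrium inside the gap there is an equilibrium with $Y>c$ that has the same voltages and currents and a different flux.
\end{itemize}
\end{prop}

\begin{proof}
In the $1$-dof case put $\lambda_2=I_2=0$. Newton's law gives
\begin{equation}
\label{dif}
Y(t+2\tau)-2Y(t+\tau)+Y(t)=\int_t^{t+2\tau}(\tau-|s-t-\tau|)\Big(\frac{\lambda_1^2-\lambda_2^2}{2km}-g\Big)ds.
\end{equation}
The left side is at least $-4c$, and the right side is at most $\frac{\tau}{2km}\int_t^{t+2\tau}\lambda_1^2\,ds-g\tau^2$. With $\tau^2=8c/g$, the mean of $\lambda_1^2$ over $[t,t+2\tau]$ is therefore at least $kmg/2$. Claim (i) follows, because $G^\top G$ is a multiple of $\diag(\lambda_1^2+\lambda_2^2,\lambda_3^2+\lambda_4^2)$, or of $\lambda_1^2$, and $|I_j|$ and $|\lambda_j|$ are comparable under \eqref{lev}.

At constant currents, with $u=RI$, the vertical equilibrium equation is
\[
\frac{I_1^2}{(c-Y)^2}-\frac{I_2^2}{(c+Y)^2}=\frac{2mg}{k}.
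\]
It forces $I_1\neq0$. The left side tends to $+\infty$ as $Y\downarrow c$ and to $0$ as $Y\to\infty$, so there is a root $Y>c$. At this root $\lambda_1=kI_1/(c-Y)$ has the opposite sign.
\end{proof}

\begin{rem}
By (ii), any condition on $(u,I)$ that guarantees convergence for all solutions of a benchmark, regardless of the gap, fails at rest. The excitation conditions recalled in Section \ref{sec1} are of this kind. They may be met during a transient, but a restriction on the position cannot be avoided if rest itself is to be covered.
\end{rem}

\begin{rem}
The class \eqref{sys} includes coupling and saturation. Take a magnetic circuit whose air gaps have lengths $g_j(q)$, affine in $q$ and positive in the interior of $Q$, and carry the fluxes $a_j^\top\lambda$, where the $a_j$ span $\rea^N$. Its energy is
\[
H(\lambda,q)=H_{\rm iron}(\lambda)+\sum_j\frac{g_j(q)}{2k_j}(a_j^\top\lambda)^2,\qquad k_j>0.
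\]
Then $I=\nabla_\lambda H$ and $F=-\nabla_qH$ have the form \eqref{sys}. Assumptions (A1) and (A2) hold for every convex $H_{\rm iron}$ with a Lipschitz gradient.
\end{rem}

\section{State Observer for the $n$-dof MagLev System}
\label{sec3}

The design has four steps.
\begin{itemize}
\item[(i)] The model is rewritten in filtered coordinates.
\item[(ii)] A flux and speed observer is built, on which a position error has a small effect.
\item[(iii)] A position observer is built, on which flux and speed errors have a bounded effect.
\item[(iv)] The two observers are interconnected.
\end{itemize}
There is a single gain $\eps$, chosen in one of two ways:
\begin{equation}
\label{gain}
\eps\in(0,1]\ \text{ constant},\qquad\text{or}\qquad \eps(t)=(1+t)^{-1/4}.
\end{equation}
In both cases $-\eps^5/4\le\dot\eps\le0$. We write $\Pi$ for the Euclidean projection onto $Q$, and $\tilde{(\cdot)}:=\hat{(\cdot)}-(\cdot)$. Recall that $\Pi$ is nonexpansive and that
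\begin{equation}
\label{proj}
(a-\Pi(a))^\top(\Pi(a)-q)\ge0\qquad\text{for }a\in\rea^n,\ q\in Q.
\end{equation}
The letters $C,C_i$ denote positive constants that depend only on the model, on $\mu$ and $\Lambda$, and on $T$ and $\alpha$ where \eqref{bias} is assumed. They do not depend on $\eps$ or on the initial estimates.

\subsection{Model in filtered coordinates}

\begin{prop}
\label{pro2}
Consider the system \eqref{sys}. Define the filter, with $\phi_i\in\rea^N$ and $\phi_i(0)=0$,
\begin{equation}
\label{phi}
\dot\phi_1=\phi_2-3\eps\phi_1,\qquad\dot\phi_2=\phi_3-3\eps^2\phi_1,\qquad\dot\phi_3=w-\eps^3\phi_1,
\end{equation}
and the unmeasured signals
\begin{align*}
\theta&:=\lambda-\phi_3, & \ell&:=\theta+3\eps^2\phi_1, & \xi&:=\theta-\eps^3G(\phi_2)q,\\
x_1&:=q-G(\phi_1)^\top\theta, & x_2&:=v-G(\phi_2)^\top\theta, & x_3&:=F(\theta).
\end{align*}
Then
\begin{equation}
\label{x}
\begin{aligned}
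\dot x_1&=x_2+3\eps(q-x_1)-\eps^3G(\phi_1)^\top\phi_1,\\
\dot x_2&=x_3+3\eps^2(q-x_1)-\eps^3G(\phi_2)^\top\phi_1+F(\phi_3)+f,\\
\dot x_3&=\eps^3(q-x_1),
\end{aligned}
\end{equation}
and
\begin{equation}
\label{xi}
\dot\xi=\eps^3(\phi_1-E)-3\eps^2\dot\eps\,G(\phi_2)q,\qquad E:=h(\lambda)-G(\ell)q+G(\phi_2)v-I.
\end{equation}
Along a levitating motion,
\begin{equation}
\label{bnd}
\eps^2|\phi_1|+\eps|\phi_2|+|\theta|+|\ell|\le C.
\end{equation}
\end{prop}

\begin{proof}
We have $\dot\theta=\eps^3\phi_1$. Equations \eqref{x} follow by differentiation, using \eqref{alg}, $G(\phi_1)^\top\theta=q-x_1$ and $F(\lambda)=F(\theta)+G(\phi_3)^\top\theta+F(\phi_3)$. Since $\dot\phi_2=\lambda-\ell$ and $G(\lambda)q=h(\lambda)-I$, we have $\frac{d}{dt}[G(\phi_2)q]=E$, which gives \eqref{xi}.

For the bound, let
\[
A:=\begin{bmatrix}-3&1&0\\-3&0&1\\-1&0&0\end{bmatrix},\qquad A^\top P+PA=-2\,\Id.
\]
The characteristic polynomial of $A$ is $(s+1)^3$, so $P>0$. These matrices act blockwise on triples of vectors. Suppose that
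\begin{equation}
\label{lin}
\dot y=\eps[(A+\Gamma(t))y+b(t)],\qquad\|\Gamma\|\le2|\dot\eps|/\eps^2.
\end{equation}
Young's inequality gives
\begin{equation}
\label{lyap}
\tfrac{d}{dt}\,y^\top Py\le-\eps|y|^2+C\eps|b|^2\qquad\text{for }t\ge t_0.
\end{equation}
Here $t_0=0$ for a constant gain. For the vanishing gain $t_0$ is an absolute constant, because $\|\Gamma\|\le\eps^3/2\to0$. On $[0,t_0]$ the coefficients of \eqref{lin} are bounded. Hence $|y(t)|\le C(|y(0)|+\sup|b|)$ for all $t\ge0$.

The vector $y=\col(\eps^2\phi_1,\eps\phi_2,-\theta)$ satisfies \eqref{lin} with $\Gamma=\dot\eps\eps^{-2}\diag(2,1,0)$, $b=\col(0,\lambda,0)$ and $|y(0)|\le\Lambda$. This proves \eqref{bnd}.
\end{proof}

\subsection{Flux and speed observer}

Let $\hat q(t)\in Q$ be a continuous position estimate, for the moment arbitrary. We copy \eqref{x},
\begin{equation}
\label{xhat}
\begin{aligned}
\dot{\hat x}_1&=\hat x_2+3\eps(\hat q-\hat x_1)-\eps^3G(\phi_1)^\top\phi_1,\\
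\dot{\hat x}_2&=\hat x_3+3\eps^2(\hat q-\hat x_1)-\eps^3G(\phi_2)^\top\phi_1+F(\phi_3)+f,\\
\dot{\hat x}_3&=\eps^3(\hat q-\hat x_1),
\end{aligned}
\end{equation}
and, with a further state $\hat\xi\in\rea^N$, define
\begin{equation}
\label{est}
\hat\theta:=\hat\xi+\eps^3G(\phi_2)\hat q,\quad\hat\lambda:=\hat\theta+\phi_3,\quad\hat\ell:=\hat\theta+3\eps^2\phi_1,\quad\hat v:=\hat x_2+G(\phi_2)^\top\hat\theta.
\end{equation}
In the copy of $E$ we do not use $\hat q$. We use a point $p\in Q$ obtained by displacing $\hat q$ against a residual $r$ of the force balance:
\begin{equation}
\label{xihat}
\begin{aligned}
r&:=F(\hat\theta)-\hat x_3+3\eps^2\big[G(\phi_1)^\top\hat\theta+\hat x_1-\hat q\big],\\
p&:=\Pi(\hat q-r/\eps^2),\\
\hat E&:=h(\hat\lambda)-G(\hat\ell)p+G(\phi_2)\hat v-I,\\
\dot{\hat\xi}&=\eps^3(\phi_1-\hat E)-3\eps^2\dot\eps\,G(\phi_2)\hat q.
\end{aligned}
\end{equation}

\begin{prop}
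\label{pro3}
Consider a levitating motion of \eqref{sys} under (A1), (A2), and the observer \eqref{phi}, \eqref{xhat}--\eqref{xihat}. Define
\[
z:=\col(\tilde x_1,\tilde x_2/\eps,\tilde x_3/\eps^2),\qquad D:=\mu|\tilde\lambda|^2+\eps^2|p-q|^2+|\tilde v|^2.
\]
Then $z$ is bounded and, for $t\ge t_0$,
\begin{align}
\label{dxi}
\tfrac{d}{dt}|\tilde\xi|^2&\le-\tfrac12\eps^3D+C_1\eps^5(|z|^2+|\tilde q|^2),\\
\label{dz}
\tfrac{d}{dt}\,z^\top Pz&\le-\eps|z|^2+C_2\eps|\tilde q|^2.
\end{align}
\end{prop}

\begin{proof}
Subtracting \eqref{x} from \eqref{xhat} shows that $z$ satisfies \eqref{lin} with $\Gamma=-\dot\eps\eps^{-2}\diag(0,1,2)$ and $b=\col(3\tilde q,3\tilde q,\tilde q)$. This gives \eqref{dz}, and $z$ is bounded because $Q$ is. From the definitions and \eqref{bnd},
\begin{equation}
\label{rel}
\tilde\lambda=\tilde\theta=\tilde\ell,\qquad\tilde v=\eps z_2+G(\phi_2)^\top\tilde\lambda,\qquad|\tilde\xi-\tilde\lambda|\le C\eps^2|\tilde q|.
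\end{equation}

Put $\sigma:=F(\hat\ell)-F(\ell)$ and $\bar q:=(p+q)/2$. By bilinearity,
\[
G(\hat\ell)p-G(\ell)q=G(\tilde\lambda)\bar q+\tfrac12G(\hat\ell+\ell)(p-q).
\]
With \eqref{alg} and \eqref{rel} this yields
\begin{equation}
\label{key}
\tilde\lambda^\top\tilde E=\tilde\lambda^\top[\cali(\hat\lambda,\bar q)-\cali(\lambda,\bar q)]-\sigma^\top(p-q)+(\tilde v-\eps z_2)^\top\tilde v.
\end{equation}
We bound the three terms from below. Since $\cali(\cdot,\bar q)=\frac12\cali(\cdot,p)+\frac12\cali(\cdot,q)$ and $p\in Q$, the first term is at least $\frac\mu2|\tilde\lambda|^2$ by (A2). The third is at least $\frac12|\tilde v|^2-\frac12\eps^2|z_2|^2$.

For the second term, note that the expression defining $r$ vanishes when the hats are removed, and that $\sigma=F(\hat\theta)-F(\theta)+3\eps^2G(\phi_1)^\top\tilde\theta$. Therefore $r=\sigma-\eps^2z_3+3\eps^2(z_1-\tilde q)$, that is,
\[
\hat q-r/\eps^2=q-\sigma/\eps^2+\chi,\qquad\chi:=4\tilde q+z_3-3z_1.
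\]
Inequality \eqref{proj} at this point reads $(\chi-\sigma/\eps^2-(p-q))^\top(p-q)\ge0$. Hence
\[
-\sigma^\top(p-q)\ge\eps^2\big(|p-q|^2-\chi^\top(p-q)\big)\ge\tfrac12\eps^2\big(|p-q|^2-|\chi|^2\big).
\]
Inserting the three bounds in \eqref{key} gives
\begin{equation}
\label{mono}
2\tilde\lambda^\top\tilde E\ge D-C\eps^2(|z|^2+|\tilde q|^2).
\end{equation}

We can also write
\[
\tilde E=\cali(\hat\lambda,p)-\cali(\lambda,p)-G(\ell)(p-q)+G(\phi_2)\tilde v,
\]
so (A1) and \eqref{bnd} give $|\tilde E|\le C\sqrt D/\eps$. Finally,
\[
\dot{\tilde\xi}=-\eps^3\tilde E-3\eps^2\dot\eps\,G(\phi_2)\tilde q,
\]
where the last term has norm at most $C\eps^6|\tilde q|$. Using \eqref{rel} and \eqref{mono} we get
\[
\tfrac{d}{dt}|\tilde\xi|^2\le-\eps^3D+C\eps^5(|z|^2+|\tilde q|^2)+C\eps^4|\tilde q|\sqrt D.
\]
Young's inequality applied to the last term proves \eqref{dxi}.
\end{proof}

\begin{rem}
Inequality \eqref{mono} takes the place of the excitation condition. The error equation of \cite{BOB} has a damping proportional to $\Delta_i^2(t)$, which can vanish. Here the damping is proportional to $\mu$, a lower bound on the reluctance. The definition of $p$ is modelled on the multiplier step of an augmented Lagrangian method \cite{ROC}, with the position acting as the multiplier of Newton's law.
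\end{rem}

\subsection{Position observer}

We use a normalized form of the position observer of \cite{BOB}, with an added term that attracts its state $\zeta\in\rea^n$ to the gap:
\begin{equation}
\label{pos}
\dot\zeta=\hat v+\frac{G(\hat\lambda)^\top[\cali(\hat\lambda,\zeta)-I]}{1+|\hat\lambda|^2}-(\zeta-\hat q),\qquad\hat q:=\Pi(\zeta).
\end{equation}

\begin{prop}
\label{pro4}
Consider a levitating motion of \eqref{sys} that satisfies \eqref{bias}, under (A1), (A2). Define $\eta:=\zeta-q$. There is a quadratic form $W(t,\eta)$, with $|\eta|^2/C\le W\le C|\eta|^2$, such that along \eqref{pos}
\begin{equation}
\label{dW}
\dot W\le-|\eta|^2+C_3(\mu|\tilde\lambda|^2+|\tilde v|^2).
\end{equation}
\end{prop}

\begin{proof}
Let $M:=G(\lambda)/\sqrt{1+|\lambda|^2}$, and let $\hat M$ be the same function of $\hat\lambda$. Both are bounded, and $\|\hat M-M\|\le C\min\{1,|\tilde\lambda|\}$. Put $\nu:=\zeta-\hat q$, so that $\eta=\tilde q+\nu$ and, by \eqref{proj}, $\eta^\top\nu\ge|\nu|^2$. Since
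\[
\cali(\hat\lambda,\zeta)-I=\cali(\hat\lambda,q)-\cali(\lambda,q)-G(\hat\lambda)\eta,
\]
the error equation is
\[
\dot\eta=\tilde v-\hat M^\top\hat M\eta+\hat M^\top\iota-\nu,\qquad|\iota|\le C|\tilde\lambda|.
\]
With $S^2:=|\hat M\eta|^2+|\nu|^2$ it follows that
\begin{equation}
\label{eta}
\tfrac{d}{dt}|\eta|^2\le-S^2+2\eta^\top\tilde v+C|\tilde\lambda|^2,\qquad|\dot\eta|\le C(S+|\tilde\lambda|+|\tilde v|).
\end{equation}
As $|\tilde q|$ is at most the diameter of $Q$, we also have
\[
|M\eta|\le|\hat M\eta|+\|\hat M-M\|(|\tilde q|+|\nu|)\le C(S+|\tilde\lambda|).
\]

We now apply the standard strictification of a Lyapunov function \cite{MALMAZ}. The matrix
\begin{equation}
\label{Om}
\Omega(t):=\frac1T\int_t^{t+T}(t+T-s)M(s)^\top M(s)\,ds
\end{equation}
is bounded and positive semidefinite. By \eqref{bias}, $\dot\Omega\ge\alpha'\Id-M^\top M$ with $\alpha':=\alpha/(1+\Lambda^2)$. Thus
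\[
-\tfrac{d}{dt}\,\eta^\top\Omega\eta\le-\alpha'|\eta|^2+|M\eta|^2+C|\eta||\dot\eta|\le-\tfrac{\alpha'}2|\eta|^2+C_4(S^2+|\tilde\lambda|^2+|\tilde v|^2).
\]
Take $C_5\ge C_4+1+\sup\|\Omega\|$. Add $C_5$ times the first inequality in \eqref{eta}, and use $2C_5\eta^\top\tilde v\le\frac{\alpha'}4|\eta|^2+C|\tilde v|^2$. This gives \eqref{dW} for $W:=\frac4{\alpha'}(C_5|\eta|^2-\eta^\top\Omega\eta)$.
\end{proof}

\subsection{Main result}

The complete observer consists of \eqref{phi}, \eqref{xhat}--\eqref{xihat} and \eqref{pos}. Its output is $\hat\bs:=\col(\hat\lambda,\hat q,\hat v)$, and its internal error is $\be:=\col(\tilde\xi,\tilde x_1,\tilde x_2,\tilde x_3,\eta)$. Since the filter starts at zero,
\begin{equation}
\label{e0}
\be(0)=\col\big(\hat\xi-\lambda,\ \hat x_1-q,\ \hat x_2-v,\ \hat x_3-F(\lambda),\ \zeta-q\big)\big|_{t=0}.
\end{equation}
In part (b) below we admit locally bounded measurable disturbances $d:=\col(d_w,d_I,d_f)$. The observer then receives $w+d_w$ and $I+d_I$, and the object is subject to the force $f+d_f$.

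\begin{thm}
\label{main}
Consider a levitating motion of \eqref{sys} under (A1), (A2). For all initial values of $\hat x_i,\hat\xi,\zeta$ the solution of the observer exists on $[0,\infty)$, and the following statements hold.
\begin{itemize}
\item[(a)] Let $\eps=(1+t)^{-1/4}$ and $d=0$, and let $\check v$ be any solution of $\dot{\check v}=-\sqrt\eps\,\check v+F(\hat\lambda)+f$. Then
\[
|\hat\lambda(t)-\lambda(t)|=O(t^{-1/4}),\qquad|\check v(t)-v(t)|=O(t^{-1/8}).
\]
If \eqref{bias} also holds, then $|\hat\bs(t)-\bs(t)|=O(\exp(-\gamma t^{1/4}))$ for some $\gamma>0$.
\item[(b)] Let \eqref{bias} hold. There is $\eps_*>0$, depending only on the model and on $\mu,\Lambda,T,\alpha$, such that for every constant $\eps\in(0,\eps_*]$ and every $d$ with $|d_w|\le\eps$,
\begin{equation}
\label{iss}
|\hat\bs(t)-\bs(t)|^2\le K\Big(e^{-\gamma t}|\be(0)|^2+\int_0^te^{-\gamma(t-s)}|d(s)|^2ds\Big).
\end{equation}
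The constants $K,\gamma>0$ depend only on $\eps$ and on the same data as $\eps_*$.
\end{itemize}
\end{thm}

\begin{proof}
The right sides are locally Lipschitz in the observer state. Because $\hat q$ and $p$ are bounded, the equations for $\phi$, $\hat x$, $\hat\xi$ and $\zeta$, taken in this order, each have at most linear growth in their own state. Hence there is no finite escape time.

\emph{Convergence without bias.} Let $\eps=(1+t)^{-1/4}$. The signals $z$ and $\tilde q$ are bounded, and \eqref{rel} gives $D\ge\frac\mu2|\tilde\xi|^2-C\eps^4$. By \eqref{dxi}, the function $U:=|\tilde\xi|^2/\eps^2$ satisfies
\[
\dot U\le-\big(\tfrac\mu4\eps^3-\tfrac12\eps^4\big)U+O(\eps^3).
\]
So $U$ is bounded and $|\tilde\lambda|=O(\eps)$. Next put $\beta:=\sqrt\eps$, for which $\dot\beta=-\beta^9/8$, and $\varrho:=\check v-v+\beta q$. Then
\[
\dot\varrho=-\beta\varrho+(\beta^2+\dot\beta)q+F(\hat\lambda)-F(\lambda)=-\beta\varrho+O(\beta^2).
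\]
It follows that $\frac{d}{dt}(\varrho/\beta)=-(\beta-\beta^8/8)(\varrho/\beta)+O(\beta)$. Hence $\varrho/\beta$ is bounded and $|\check v-v|=O(\beta)$.

\emph{Convergence with bias.} Let \eqref{bias} hold and $d=0$, with either gain in \eqref{gain}. Put $K_1:=C_1+1$, $K_2:=C_1+K_1C_2+1$ and
\[
V:=|\tilde\xi|^2+K_1\eps^4z^\top Pz+K_2\eps^5W.
\]
Choose $\eps_*\le1$ with $K_2C_3\eps_*^2\le1/4$. Combine \eqref{dxi}, \eqref{dz} and \eqref{dW}, using $\dot\eps\le0$ and $|\tilde q|\le|\eta|$. Whenever $t\ge t_0$ and $\eps\le\eps_*$,
\[
\dot V\le-\tfrac14\eps^3D-\eps^5(|z|^2+|\eta|^2).
\]
By \eqref{rel}, $V\le C(D+\eps^4|z|^2+\eps^4|\eta|^2)$. Therefore
\begin{equation}
\label{dV}
\dot V\le-\eps^3V/C.
\end{equation}
Moreover, \eqref{bnd} and \eqref{rel} give $|\hat\bs-\bs|^2\le C\eps^{-5}V$. For the vanishing gain, \eqref{dV} holds for all large $t$, and $\int_0^t\eps^3ds=4(1+t)^{1/4}-4$. The factor $\eps^{-5}$ is absorbed by reducing $\gamma$, which completes (a).

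\emph{Disturbances.} Let $\eps\le\eps_*$ be constant, and define $\theta,\ell,\xi,x_i$ with the filter driven by $w+d_w$. Now $\dot\theta=\eps^3\phi_1-d_w$. The input in the proof of \eqref{bnd} becomes $b=\col(0,\lambda,d_w/\eps)$, so \eqref{bnd} still holds. The algebraic relations in Propositions \ref{pro3} and \ref{pro4} are unchanged if $\hat E$ is understood with the true current. The equations for $\tilde\xi,\tilde x_1,\tilde x_2,\tilde x_3,\eta$ acquire the respective terms
\[
d_w+\eps^3d_I,\quad-G(\phi_1)^\top d_w,\quad-G(\phi_2)^\top d_w-d_f,\quad G(\theta)^\top d_w,\quad-\frac{G(\hat\lambda)^\top d_I}{1+|\hat\lambda|^2}.
\]
Each is bounded by $C\eps^{-2}|d|$. For fixed $\eps$, $V$ is a quadratic form in $\be$, bounded above and below by positive multiples of $|\be|^2$. Thus $\dot V\le-\eps^3V/C+K'\sqrt V|d|$, with $K'$ depending also on $\eps$. Young's inequality and integration give \eqref{iss}.
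\end{proof}

\begin{rem}
By Proposition \ref{pro1}, the whole state converges along every levitating motion of the $1$-dof benchmark and of the vertical axis of \eqref{bench}. On the horizontal axis any nonzero constant current is enough. For constant $\eps$ the filter \eqref{phi} is stable, so the voltage is not integrated in open loop. By \eqref{iss}, a small voltage offset or resistance error causes a proportionally small asymptotic error.
\end{rem}

\begin{rem}
A known constant leakage inductance $L$ changes Faraday's law to $\frac{d}{dt}(\lambda+LI)=w$. It suffices to replace the last equation in \eqref{phi} by $\frac{d}{dt}(\phi_3+LI)=w-\eps^3\phi_1$. This preserves $\dot\theta=\eps^3\phi_1$, which is the only use made of Faraday's law. Hence Theorem \ref{main} with $d=0$ remains true.
\end{rem}

\section{Necessity of the Bias Condition}
\label{sec4}

\subsection{Robust estimation}

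If $(\lambda,q,v)$ is a levitating motion and $0<\rho<\inf_t\dist(q(t),\partial Q)$, then for every unit vector $a$ the translate $(\lambda,q+\rho a,v)$ is a levitating motion with the same $w$.

\begin{prop}
\label{pronec}
Consider a levitating motion of \eqref{sys} and its translates, for one such $\rho$. Suppose that some estimator, of any form, receives $w$ and $I+d_I$ and has a squared position error of at most
\[
K\Big(e^{-\gamma t}+\int_0^te^{-\gamma(t-s)}|d_I(s)|^2ds\Big)
\]
on all these motions, for fixed $K,\gamma>0$ and all $|d_I|\le\rho\sup_t\|G(\lambda(t))\|$. Then \eqref{bias} holds.
\end{prop}

\begin{proof}
The translate with $d_I=\rho G(\lambda)a$ produces the same data as the given motion with $d_I=0$. The two estimates coincide, so
\[
\rho^2\le4Ke^{-\gamma t}+2K\rho^2\int_0^te^{-\gamma(t-s)}|G(\lambda(s))a|^2ds.
\]
Since $G(\lambda)$ is bounded, there is $T$, independent of $a$, such that for $t\ge T$ the first term and the contribution of $[0,t-T]$ are each at most $\rho^2/4$. Then $\int_{t-T}^t|G(\lambda)a|^2ds\ge1/(4K)$ for all unit vectors $a$ and all $t\ge T$.
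\end{proof}

\subsection{Exact measurements}

The hypotheses of \cite{BOB,YIalg} admit some motions with decaying currents, for which \eqref{bias} fails. For the $2$-dof benchmark, the next result covers all such motions inside the gap. It needs neither a uniform clearance nor a bound on the currents. Its estimator uses exact equality tests, and we claim no robustness for it.

\begin{prop}
\label{proexa}
Consider one axis of \eqref{bench} with exact measurements. There is a causal estimator that equals the state of the axis after a finite time, for every motion that stays in $(-c,c)$ and whose two currents are not both identically zero. If both currents vanish identically, the position cannot be determined.
\end{prop}

\begin{proof}
Zero currents mean zero fluxes. Inside the gap this is possible only on the horizontal axis, where all rest positions then give the same data.

For the first claim we use the notation of the vertical axis and let $g$ be any real number. By symmetry we may assume that $I_1\ne0$ throughout an interval $[t_1,t_1+2\tau]$, and such an interval can be recognized online. A trial value $y\in(-c,c)$ of $Y(t_1)$ determines
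\[
\lambda_1^y(t)=\frac{kI_1(t_1)}{c-y}+\int_{t_1}^tw_1\,ds,\qquad
\lambda_2^y(t)=\frac{kI_2(t_1)}{c+y}+\int_{t_1}^tw_2\,ds,\qquad
Y^y(t)=c-\frac{kI_1(t)}{\lambda_1^y(t)}.
\]
Substitution in \eqref{dif} at $t=t_1$ gives a rational equation in $y$, which the true value satisfies. As $y\uparrow c$ its left side tends to $0$ and its right side to $+\infty$, so it has finitely many roots. Each root determines a candidate state at $t_1$, the speed being fixed by $Y^y(t_1+\tau)$ and Newton's law.

Integrate the model from each candidate with the measured $w$. Discard a candidate when it leaves $(-c,c)$ or its currents differ from the measured ones, and output any remaining candidate. The true motion is never discarded. It remains to show that every other candidate is.

Suppose that $(\lambda',Y')$ is never discarded. The difference $\delta:=\lambda'-\lambda$ is constant. With $e:=Y'-Y$, equality of the currents reads
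\begin{equation}
\label{same}
e(\lambda_1+\lambda_1')=(2c-Y-Y')\delta_1,\qquad-e(\lambda_2+\lambda_2')=(2c+Y+Y')\delta_2.
\end{equation}
Both factors $2c\mp(Y+Y')$ exceed $|e|$. Newton's law and \eqref{same} give
\[
2km\,e\ddot e=(2c-Y-Y')\delta_1^2+(2c+Y+Y')\delta_2^2\ge|e||\delta|^2.
\]
If $\delta\neq0$, then $e$ never vanishes, by \eqref{same}. Hence $\frac{d^2}{dt^2}|e|\ge|\delta|^2/(2km)$ for all $t\ge t_1$, which contradicts $|e|<2c$. So $\delta=0$ and $\ddot e=0$. Finally, \eqref{same} gives $e=0$ on $[t_1,t_1+2\tau]$, and therefore for all $t\ge t_1$.
\end{proof}

\section{Sensorless Control}
\label{sec5}

In closed loop, levitation has to be proved rather than assumed. Throughout this section $d=0$ and $\eps$ is constant.

\subsection{Certainty equivalence}

Let $u=RI+\kappa(t,\bs)$ be a state feedback, with $\kappa$ continuous, and Lipschitz in $\bs$ on bounded sets uniformly in $t$. We call its closed-loop solutions \emph{nominal}.

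\begin{prop}
\label{proce}
Consider \eqref{sys} under (A1), (A2). Let $\bs_*$ be a nominal solution that is levitating, satisfies \eqref{bias} and is uniformly locally exponentially stable. Let $\calx$ be a compact set of initial states whose nominal solutions keep $q$ in the interior of $Q$ and converge to $\bs_*$. For every sufficiently small $\eps$ there is $r_0>0$ with the following property. Under the control $u=RI+\kappa(t,\hat\bs)$, every solution with $\bs(0)\in\calx$ and $|\be(0)|\le r_0$ is levitating, and $\bs-\bs_*$ and $\hat\bs-\bs$ tend to zero exponentially.
\end{prop}

\begin{proof}
By compactness, continuous dependence and uniform local exponential stability, the nominal solutions from $\calx$ converge to $\bs_*$ uniformly. Hence there is $\rho>0$ such that all signals within $\rho$ of one of them satisfy \eqref{lev} and \eqref{bias} with common constants. Fix $\eps\le\eps_*$ for these constants.

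Choose $T_1$ such that every nominal solution that is close enough to $\bs_*$ at some time has at most half that distance $T_1$ later. When $|\bs-\bs_*|(t)$ and the estimation error are small, Gronwall's inequality gives
\begin{equation}
\label{rec}
|\bs-\bs_*|(t+T_1)\le\tfrac12|\bs-\bs_*|(t)+L_1\sup_{[t,t+T_1]}|\hat\bs-\bs|,
\end{equation}
with $L_1$ independent of $t$. At intermediate times the same bound holds with a constant in place of $\frac12$. Apply Gronwall's inequality also on the finite interval that the nominal solutions need to approach $\bs_*$. We obtain $r_1>0$ such that $\bs$ stays within $\rho/2$ of its nominal solution as long as $|\hat\bs-\bs|\le r_1$.

Conversely, \eqref{iss} holds as long as $\bs$ stays within $\rho$ of its nominal solution. Indeed, future values of $\lambda$ enter its proof only through \eqref{Om}, and there $\lambda$ may be continued by the nominal flux. If $\sqrt K\,r_0\le r_1$, the distance $\rho$ is therefore never reached. Thus \eqref{iss} holds for all $t$, and \eqref{rec} gives exponential convergence to $\bs_*$.
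\end{proof}

\subsection{Semiglobal tracking for the $2$-dof system}

The condition on $\be(0)$ can be met by two short voltage pulses at start-up, which measure the inductance as in the first family of methods in Section \ref{sec1}. No probing is used afterwards.

\begin{prop}
\label{prosem}
Consider \eqref{bench} with exact measurements and unrestricted voltages. Let $Y_*,X_*$ be $C^3$ references with bounded derivatives up to order three and $\sup|Y_*|,\sup|X_*|<c$. Let $\calx_0$ be any compact set of states with $|Y|,|X|<c$. There is a controller that measures only the currents and for which every solution starting in $\calx_0$ is levitating, with $Y-Y_*$ and $X-X_*$ tending to zero exponentially.
\end{prop}

\begin{proof}
We describe the vertical axis. The horizontal one is the case $g=0$. Let $\calx$ be a compact neighborhood of $\calx_0$ on which $|Y|,|X|<c$.

\emph{State feedback.} Fix $\lambda_b>0$ and gains $\omega,\omega_1\ge1$. With $e:=Y-Y_*$ define
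\[
\lambda^d_{1,2}:=\frac{\lambda_b}2\pm\frac{km}{\lambda_b}\big(\ddot Y_*+g-2\omega\dot e-\omega^2e\big),\qquad
\kappa_j:=\dot\lambda_j^d-\omega_1(\lambda_j-\lambda_j^d).
\]
Here $\dot\lambda_j^d$ is expressed through the model as a function of $t$ and the state. Then $\delta:=\lambda-\lambda^d$ and $e$ satisfy
\[
\dot\delta=-\omega_1\delta,\qquad
\ddot e+2\omega\dot e+\omega^2e=\frac{\delta_1(2\lambda_1^d+\delta_1)-\delta_2(2\lambda_2^d+\delta_2)}{2km}.
\]
The solution $e=0$, $\delta=0$ of this cascade is uniformly locally exponentially stable. It is levitating, and it satisfies \eqref{bias} because $\lambda_1+\lambda_2=\lambda_b$.

For fixed $\omega$ and initial states in $\calx$, the right side of the second equation is $O(\exp(-\omega_1t)(1+|e|+|\dot e|))$, uniformly in $\omega_1$. By Gronwall's inequality $(e,\dot e)$ is bounded uniformly in $\omega_1$. It follows that $(e,\dot e)\to0$ and that $e$ differs by $O(1/\omega_1)$, uniformly in $t$, from the solution with zero right side. With $\vartheta(t):=(1+\omega t)\exp(-\omega t)\in[0,1]$, the latter corresponds to
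\[
Y(t)=(1-\vartheta)Y_*(t)+\vartheta Y(0)+\vartheta\,[Y_*(t)-Y_*(0)]+\dot e(0)\,t\exp(-\omega t).
\]
The sum of the first two terms stays in a compact subset of $(-c,c)$ that does not depend on $\omega$. The last two terms are $O(1/\omega)$, uniformly in $t$. Choosing first $\omega$ and then $\omega_1$ large, we meet the hypotheses of Proposition \ref{proce}, which provides $\eps$ and $r_0$.

\emph{Start-up.} Let $\tau$ be small. We place the start-up on $[-\sqrt\tau-2\tau,0]$, so that tracking begins at $t=0$. Apply $u=RI+w$, with $w=0$ except for two pulses in coil 1 (coil 3 for the horizontal axis) that begin at $-\sqrt\tau-2\tau$ and $-2\tau$. A pulse beginning at $t$ has $w_1=1/\tau$ on $[t,t+\tau)$ and $w_1=-1/\tau$ on $[t+\tau,t+2\tau)$.

The fluxes and accelerations remain bounded, and the fluxes return to their initial values. Hence the positions and speeds change by $O(\sqrt\tau)$, uniformly on $\calx_0$. For small $\tau$ the object stays inside the gap and $\bs(0)\in\calx$. Each pulse gives
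\[
k[I_1(t+\tau)-I_1(t)]=c-Y(t)+O(\tau).
\]
The second pulse thus yields $Y(0)$ up to $O(\tau)$, and the difference quotient of the two readings yields $\dot Y(0)$ up to $O(\sqrt\tau)$. The fluxes $\lambda_{1,2}(0)=kI_{1,2}(0)/(c\mp Y(0))$ follow up to $O(\tau)$. Initialize the observer with these values according to \eqref{e0}. Then $|\be(0)|=O(\sqrt\tau)$, which is at most $r_0$ for small $\tau$, and Proposition \ref{proce} applies.
\end{proof}

\begin{rem}
In \cite{BOB}, local regulation is conjectured under excitation, together with approximate tracking of slow references. For the observer and controller given here the tracking is asymptotically exact, the references may be constant or fast, and the initial state need not be close to them.
\end{rem}

\section{Conclusions and Open Problems}
\label{sec6}

For an object that keeps a positive clearance with bounded currents, global observation of a MagLev system of the form \eqref{sys} does not require varying signals. Flux and speed can always be estimated. Robust exponential estimation of the position is possible exactly when the bias condition holds. The same observer handles coupling and saturation and, for the $2$-dof benchmark, leads to a semiglobal sensorless tracking controller.

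Our results are theoretical, and we report no simulations or experiments. The following questions remain.
\begin{itemize}
\item The guaranteed rate in \eqref{dV} is of order $\eps^3$, and we have not optimized $\eps_*$. When excitation is present, algebraic observers such as \cite{YIalg} converge in finite time, and a design combining the two would be useful.
\item The parameters are assumed known. Errors in the resistance and the load are covered by \eqref{iss} as disturbances, but they are not estimated.
\item The voltages in Proposition \ref{prosem} may be large. The region that can be stabilized without sensors under a given voltage limit remains to be determined.
\item Eddy currents, hysteresis and reluctances that are not affine in the position lie outside \eqref{sys}.
\end{itemize}

\end{document}
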